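\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\DD{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Necessary and Sufficient Sign Conditions for the Exact Relaxation of Sparse Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sign Conditions for Exact Relaxation}
\institute{}
\maketitle

\begin{abstract}
Luo, Qi and Xiu proved that a solvable $Z$-tensor complementarity problem with a nonnegative right-hand side has a sparsest solution which is the unique solution of an $\ell_1$ relaxation. In this paper, the $Z$-tensor hypothesis is replaced by a necessary and sufficient sign condition. We determine all sign patterns that guarantee the same conclusion, where each diagonal entry may be either unrestricted or required to be positive. For tensors of order at least three, these patterns go beyond $Z$-functions, and the feasible set need not have a least element. We also determine the patterns for which every $\ell_p$ minimizer is a sparsest solution for every $p>0$. When the diagonal is unrestricted, as it is for $Z$-tensors, both conditions can be checked by graph search. When it is required to be positive, checking the first one is coNP-complete.
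\end{abstract}

\section{Introduction}

A central theme of compressed sensing is that, for suitable data, the $\ell_0$ norm can be replaced by the $\ell_1$ norm without losing the sparsest solution \cite{CT2005,D2006}. The same question has been studied for linear complementarity constraints \cite{CX2016,SZX2014} and for their polynomial counterparts. Let $\A=(a_{i_1\ldots i_m})$ be a real tensor of order $m\geq2$ and dimension $n$, let $b\in\R^n$, and put
$$(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$
The tensor complementarity problem is
$$(TCP)\qquad x\geq0,\quad \A x^{m-1}-b\geq0,\quad \langle x,\A x^{m-1}-b\rangle=0.$$
Its sparsest solutions are the optimal solutions of
$$(P_0)\qquad \min\ \|x\|_0\quad{\rm s.t.}\quad x\ \textrm{solves}\ (TCP).$$
Luo, Qi and Xiu \cite{LQX2017} proposed the relaxation
$$(P_1)\qquad \min\ e^Tx\quad{\rm s.t.}\quad \A x^{m-1}=b,\quad x\geq0,$$
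where $e=(1,\ldots,1)^T$. We call the pair $(\A,b)$ \emph{exact} if either $(P_0)$ is infeasible, or $(P_1)$ has a unique optimal solution and this solution is optimal for $(P_0)$. Their main theorem \cite[Theorem 3]{LQX2017} says that $(\A,b)$ is exact whenever $b\geq0$ and $\A$ is a $Z$-tensor, that is, has no positive off-diagonal entry.

The proof in \cite{LQX2017} uses the least element of the feasible set $\{x\geq0:\A x^{m-1}\geq b\}$, which is supplied by Tamir's theory of $Z$-functions \cite{T1974}. The later extensions known to us rest on the same mechanism. Xie, Li and Xu \cite{XLX2017} and Deb and Das \cite{DD2023} studied this least element as a sparsest solution. Guo \cite{G2022} gave a constructive proof of its existence and located its zero components. Sun, Du, Chen and Wei \cite{SDCW2022} treated $\mathcal{KS}$-tensors, under an additional inequality imposed in order to obtain a $Z$-function. The larger class of partially $Z$-tensors was already introduced in \cite{LQX2017}, where $(P_0)$ and $(P_1)$ were shown to have the same constraint set for this class when $b\geq0$. Exactness was not obtained for it.

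The $Z$-tensor hypothesis is attractive because it involves only signs. Which sign patterns guarantee exactness? We answer this question for all patterns that prescribe the signs of the off-diagonal coefficients and the positivity of any chosen set of diagonal entries. Only partially $Z$ patterns can be exact for all $b\geq0$. For such a pattern, $b$ generates an index set $S$ contained in the support of every solution. Theorem \ref{main} gives two conditions on the pattern and $S$ that together are necessary and sufficient for exactness. Both are vacuous for $Z$-tensors. They imply that the \emph{solution} set has a least element, although the feasible set may have none. Theorem \ref{mainp} gives the corresponding characterization when uniqueness is dropped and all $\ell_p$ surrogates are considered. For an unrestricted diagonal, the conditions reduce to reachability in a directed graph.

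Some of our tools come from other subjects. Asking what signs alone determine is the viewpoint of qualitative matrix theory \cite{BS1995}, which Kakimura \cite{K2008} applied to linear complementarity problems. Our closed sets are the complements of the siphons of reaction network theory \cite{ADS2007}. Comparing two positive solutions through the logarithm of their ratio, and exploiting a sign change of the Jacobian determinant, are standard in the study of injectivity of polynomial maps \cite{CF2005,M2016}. Our problem differs from injectivity in that many solutions are allowed, and we ask how they are ordered.

Section 2 introduces sign classes and states the conditions. Section 3 analyzes the solution sets when the conditions hold and when they fail. Section 4 contains the exact relaxation theorems, the complexity of the conditions, and examples. Section 5 concludes.

We write $[n]=\{1,\ldots,n\}$ and $d=m-1$. The $i$th unit vector is $e_i$, and $e^S=\sum_{i\in S}e_i$. Inequalities and minima of vectors are componentwise. For an exponent vector $\alpha$, we put $x^\alpha=\prod_i x_i^{\alpha_i}$ and say that $\alpha$ \emph{contains} $l$ if $\alpha_l\geq1$. A vector is \emph{supported in} $U$ if its support is a subset of $U$. The word \emph{solution}, without qualification, refers to $(TCP)$.

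\section{Partially $Z$-Tensors and Sign Classes}

Collect equal monomials and write $f_i(x)=(\A x^{m-1})_i=\sum_{|\alpha|=d}c_{i\alpha}x^\alpha$. We call $f_i$, or the equation $f_i(x)=b_i$, \emph{row} $i$. The coefficient with $\alpha=de_i$ is the diagonal entry $a_{i\ldots i}$.

\begin{definition}\label{class}
A \emph{sign class} $\Q$ is specified by a sign $+$, $-$ or $0$ for each $c_{i\alpha}$ with $\alpha\neq de_i$, and by a set $\Delta\subseteq[n]$. It consists of all tensors that have these signs and satisfy $a_{i\ldots i}>0$ for $i\in\Delta$.
\end{definition}

Let $E_i^+$ consist of $de_i$ and the exponents with sign $+$ in row $i$. Let $E_i^-$ consist of the exponents with sign $-$, together with $de_i$ if $i\notin\Delta$. The maps arising from $\Q$ are precisely those of the form
$$f_i=f_i^+-f_i^-,\qquad f_i^\pm(x)=\sum_{\alpha\in E_i^\pm}c^\pm_{i\alpha}x^\alpha,\qquad c^\pm_{i\alpha}>0.\eqno(2.1)$$
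We fix one such splitting for each tensor. Prescribing the signs of the individual off-diagonal entries gives a union of families (2.1), so such patterns are covered as well.

\begin{definition}[cf.\ Definition 3, \cite{LQX2017}]
The class $\Q$ is \emph{partially $Z$} if $\nu_i\geq1$ for all $i\in[n]$ and all $\nu\in E_i^+$.
\end{definition}

\begin{definition}
A set $U\subseteq[n]$ is \emph{closed} if, for each $i\notin U$, no $\alpha\in E_i^-$ is supported in $U$. The smallest closed set containing $U$ is denoted by $\cl(U)$.
\end{definition}

One obtains $\cl(U)$ by repeatedly adding an index $i$ for which some $\alpha\in E_i^-$ is supported in the current set. Unless stated otherwise, $\Q$ is a partially $Z$ class, $S$ is a closed set, and
$$\DD(S)=\{(\A,b):\ \A\in\Q,\ b\geq0,\ \cl(\supp b)=S\}.$$

Let $V$ be the largest set containing $S$ such that every $i\in V\setminus S$ has an exponent in $E_i^-$ supported in $V$. It exists because this property is preserved by unions, and it is closed by maximality. It is found by starting from $[n]$ and repeatedly deleting indices that violate the property. If $\Delta=\emptyset$, then $V=[n]$. Every solution will turn out to vanish outside $V$. In the rest of this section, \emph{the indices outside $V$ and all exponents containing them are deleted}. Put $T=V\setminus S$.

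Let $G$ be the directed graph with an arc $l\to i$ whenever $l\neq i$ and $x_l$ occurs in row $i$. For $k\in S$ define
\begin{align*}
H_k&=\{l\neq k:\ \textrm{some }\nu\in E_k^+\textrm{ contains }l\},\\
W_k&=\{l\neq k:\ G\textrm{ has a path from }l\textrm{ to }H_k\textrm{ that avoids }k\}.
\end{align*}
Paths of length zero are allowed, so $H_k\subseteq W_k$. We call $k$ \emph{mixed} if $H_k\neq\emptyset$. A $Z$-tensor has no mixed index. By definition,
$$\textrm{the rows in }W_k\textrm{ involve only the variables in }W_k\cup\{k\}.\eqno(2.2)$$
Let $R$ be the set of indices in $S$ that are reachable from $T$, and put $X_k=W_k\cap R$.

\begin{definition}
A vector $r$ supported in $S$ is \emph{sustained at} $i\in S$ if there are $\nu\in E_i^+$ and $\alpha\in E_i^-\cup\{0\}$, both supported in $S$, such that
$$r_i\,\langle\alpha-\nu,r\rangle>0.$$
The pair $(\nu,\alpha)$ is a \emph{witness} at $i$. A nonzero vector supported in $S$ is a \emph{mode} if it is sustained at every index of its support.
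\end{definition}

A witness remains a witness when $r$ is multiplied by a nonzero number or slightly perturbed. Modes will describe the possible differences between two solutions with support $S$. Our conditions are the following.

\begin{itemize}
\item[(A)] $W_k\subseteq S$ for every $k\in S$.
\item[(B)] For every $k\in S$, no nonnegative mode is supported in $X_k$.
\item[(C)] $r_kr_l\geq0$ for every mode $r$, every $k\in S$ and every $l\in H_k$.
\end{itemize}

They depend only on $\Q$ and $S$. Under (A), all exponents in $E_k^+$ with $k\in S$ are supported in $S$.

\begin{lemma}\label{extend}
Assume {\rm(A)}.

(i) Let $r\geq0$ be a mode, and let $k\in S$ and $l\in H_k$ satisfy $r_k=0<r_l$. For small $\varepsilon>0$, the vector $\varepsilon e_k-r$ is a mode, and it has a witness $(\nu,0)$ at $k$ such that $\nu$ contains $l$. In particular, this situation cannot occur under {\rm(C)}.

(ii) If {\rm(C)} holds and $k\in S$, then no nonnegative mode is supported in $W_k$. In particular, {\rm(B)} holds.
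\end{lemma}

\noindent{\bf Proof.} (i) The witnesses on $\supp r$ persist. If $\nu\in E_k^+$ contains $l$, then $\langle-\nu,\varepsilon e_k-r\rangle\geq r_l-\varepsilon d>0$.

(ii) Suppose otherwise, and take such a mode $r$ with maximal support. By (i), $r$ vanishes on $H_k$. A path in $W_k$ from $\supp r$ to $H_k$ therefore contains an arc $l\to i$ with $r_l>0=r_i$. Again by (i), $l\notin H_i$. So some $\alpha\in E_i^-$ contains $l$, and $\alpha$ is supported in $S$ by (2.2) and (A). For small $\varepsilon>0$, the vector $r+\varepsilon e_i$ is a mode with witness $(de_i,\alpha)$ at $i$. This contradicts maximality. \qed

\vskip 2mm
An \emph{access path} to $i\in R$ is a simple path from $T$ to $i$ whose only vertex in $T$ is the first one.

\begin{lemma}\label{access}
Assume {\rm(A)}.

(i) If $j\in S$ lies on an access path, then no earlier vertex of the path belongs to $W_j$, and the predecessor of $j$ is contained in some $\alpha\in E_j^-$.

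(ii) If $i\in X_k$, then every access path to $i$ passes through $k$ and afterwards stays in $X_k$. Moreover, $X_i\subseteq X_k\setminus\{i\}$.
\end{lemma}

\noindent{\bf Proof.} (i) An earlier vertex in $W_j$ would put the first vertex in $W_j$, contrary to (A). In particular, the predecessor of $j$ is not in $H_j$, so it occurs in $f_j^-$.

(ii) Follow the path backwards from $i$. By (2.2), it stays in $W_k$ until it meets $k$, and it must meet $k$ because $T\cap W_k=\emptyset$. By (i), $k\notin W_i$. A path in $W_i$ to $H_i$ thus avoids $k$, and it can be continued through $i$ to $H_k$ without meeting $k$. Hence $W_i\subseteq W_k\setminus\{i\}$. \qed

\section{Partially $Z$-Tensor Complementarity Problems}

We first explain why only partially $Z$ classes need to be considered.

\begin{proposition}\label{needZ}
If a sign class is not partially $Z$, then it contains a tensor for which, with $b=e$, problem $(P_0)$ is feasible and $(P_1)$ is infeasible.
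\end{proposition}

\noindent{\bf Proof.} Let $\nu\in E_k^+$ satisfy $\nu_k=0$. The system $x_k^d+2x^\nu=1$, $x_i^d=1$ $(i\neq k)$ has no nonnegative solution. Give the remaining nonzero coefficients their prescribed signs and a small magnitude. By compactness, the resulting system $f(x)=e$ has no solution in $[0,2]^n$. Also, $f_i(x)\geq\frac34x_i^d>1$ whenever $x\geq0$ and $x_i=\max_lx_l\geq2$. So $(P_1)$ is infeasible.

By Brouwer's theorem, some $z\in[0,2]^n$ equals the projection of $z+e-f(z)$ onto $[0,2]^n$. The inequality above excludes $z_i=2$, and hence $z$ solves $(TCP)$. \qed

\vskip 2mm
The first assertion of the next proposition is \cite[Proposition 2]{LQX2017}.

\begin{proposition}\label{support}
Let $(\A,b)\in\DD(S)$. The solutions are the vectors $x\geq0$ with $f(x)=b$, and each of them satisfies $S\subseteq\supp x\subseteq V$. If $U\in\{S,V\}$, then every vector supported in $U$ satisfies the rows outside $U$.
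\end{proposition}

\noindent{\bf Proof.} Let $x$ be a solution. If $x_i=0$, then $f_i^+(x)=0$, so $f_i(x)\geq b_i$ forces $b_i=f_i^-(x)=0$. Thus $f(x)=b$, and $\supp x$ is a closed set containing $\supp b$, hence containing $S$. For $i\in\supp x\setminus S$ we have $f_i^-(x)=f_i^+(x)>0$, which gives $\supp x\subseteq V$. Conversely, any $x\geq0$ with $f(x)=b$ is a solution. The last assertion holds because $U$ is closed and contains $\supp b$. \qed

\vskip 2mm
Deleting the indices outside $V$ therefore does not change the solution set, and \emph{in the proofs we assume $V=[n]$}. If a solution with support $S$ exists, then the sparsest solutions are precisely the solutions with support $S$.

\begin{lemma}\label{ratio}
Let $(\A,b)\in\DD(S)$, and let $x,y\geq0$ have support $S$. There is a vector $r$ with $\sgn r_i=\sgn(x_i-y_i)$ for all $i$ that is sustained at every $i\in\supp r$ for which $f_i(x)=f_i(y)=b_i$.
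\end{lemma}

\noindent{\bf Proof.} Put $\xi_i=0$ on $\supp b$. For the other $i\in S$, let $\xi_i\geq1$ be the step at which $i$ is added in the construction of $\cl(\supp b)$. For $i\in S$ define
$$\rho_i=\log(x_i/y_i),\qquad r_i=\rho_i-\varepsilon\xi_i\sgn\rho_i,$$
and let both vectors vanish on $T$. For small $\varepsilon>0$, the vector $r$ has the required signs.

Suppose $f_i(x)=f_i(y)=b_i$ and $\rho_i\neq0$. By symmetry, assume $\rho_i>0$. We have
$$\frac{f_i^+(x)}{f_i^+(y)}=\frac{b_i+f_i^-(x)}{b_i+f_i^-(y)}.$$
The left side is an average, with positive weights, of the numbers $\exp\langle\nu,\rho\rangle$ over the $\nu\in E_i^+$ supported in $S$. The right side is such an average of $\exp\langle\alpha,\rho\rangle$ over the $\alpha\in E_i^-$ supported in $S$, together with $\alpha=0$ if $b_i>0$. If $\langle\alpha,\rho\rangle>\langle\nu,\rho\rangle$ for one of these pairs, then this pair is a witness for $r$ when $\varepsilon$ is small.

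Otherwise, equality of the averages forces all these inner products to equal $\langle de_i,\rho\rangle>0$. So $b_i=0$, and some $\alpha\in E_i^-$ is supported in $\{l\in S:\xi_l<\xi_i\}$. For this $\alpha$ we have $\langle\alpha-de_i,\rho\rangle=0$, and therefore
$\langle\alpha-de_i,r\rangle\geq\varepsilon(d\xi_i-\sum_l\alpha_l\xi_l)>0$. \qed

\begin{lemma}\label{box}
Let $(\A,b)\in\DD(S)$, let $u\geq0$ have support $S$, and let $X\subseteq S$. There is a vector $z$ with support $S$ such that $0\leq z\leq u$, $z=u$ outside $X$, and
$$f_i(z)\leq b_i,\ \textrm{ with equality if }z_i<u_i\qquad(i\in X).\eqno(3.1)$$
If $f_k(z)<b_k$ for some $k\in X$, and $x\geq u$ is a solution with $x_k=u_k$, then $z_k=x_k$ and $z_l<x_l$ for some $l\in H_k$.
\end{lemma}

\noindent{\bf Proof.} Fix $z=u$ outside $X$. Consider the map that replaces each $z_i$, $i\in X$, by the projection of $z_i+b_i-f_i(z)$ onto $[0,u_i]$. It has a fixed point $z$ by Brouwer's theorem. If $i\in X$ and $z_i=0$, then $b_i\leq f_i(z)=-f_i^-(z)$, so $b_i=f_i^-(z)=0$. This gives (3.1). It also shows that $\supp z$ is closed and contains $\supp b$, so $\supp z=S$.

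In the last assertion, (3.1) gives $z_k=u_k=x_k$. Since $f_k(z)<f_k(x)$ and $f_k^-(z)\leq f_k^-(x)$, we have $f_k^+(z)<f_k^+(x)$. Hence $z_l<x_l$ for some $l\in H_k$. \qed

\vskip 2mm
These two lemmas take the place of the least element theorem for $Z$-functions.

\begin{proposition}\label{suff}
Let $(\A,b)\in\DD(S)$, and suppose that a solution exists.

(i) Under {\rm(A)} and {\rm(B)}, for every solution $x$ there is a solution $z\leq x$ with support $S$.

(ii) Under {\rm(A)} and {\rm(C)}, there is a least solution, and its support is $S$.
\end{proposition}

\noindent{\bf Proof.} (i) Let $u=x$ on $S$ and $u=0$ on $T$, and take $z$ from Lemma \ref{box} with $X=R$. The rows in $T$ hold at $z$ by Proposition \ref{support}. The rows in $S\setminus R$ hold because they involve only variables in $S\setminus R$, where $z=x$.

Suppose $f_k(z)<b_k$ for some $k\in R$. Then $z_k=x_k$ and $z_l<x_l$ for some $l\in H_k\subseteq W_k\subseteq S$. Let $y=z$ on $W_k$ and $y=u$ elsewhere. The vector $u-y$ is nonnegative, nonzero and supported in $X_k$. For each $i$ in its support, (2.2), (A) and (3.1) give
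$$f_i(u)=f_i(x)=b_i,\qquad f_i(y)=f_i(z)=b_i.$$
Lemma \ref{ratio} now yields a nonnegative mode supported in $X_k$, contrary to (B). So $z$ is a solution.

(ii) Let $x$ and $y$ be solutions with support $S$. Take $z$ from Lemma \ref{box} with $u=\min\{x,y\}$ and $X=S$. We claim that $z$ is a solution. Suppose that $f_k(z)<b_k$ for some $k\in S$. By symmetry, assume $u_k=x_k$. Then $z_k=x_k\leq y_k$ and $z_l<x_l$ for some $l\in H_k$.

Apply Lemma \ref{ratio} to $(x,y)$ to obtain $r$, which is zero or a mode, and put $\rho=\max\{r,0\}$. Let $r_i>0$, and let $(\nu,\alpha)$ be a witness at $i$. By (C), $r\geq0$ on $\supp\nu$, so $\langle\alpha-\nu,\rho\rangle\geq\langle\alpha-\nu,r\rangle>0$. Thus $\rho$ is also zero or a mode.

Next apply Lemma \ref{ratio} to $(x,z)$ to obtain $\sigma\geq0$. If $\sigma_i>0=\rho_i$, then $z_i<x_i=u_i$, so $f_i(z)=b_i$ and $\sigma$ has a witness $(\nu,\alpha)$ at $i$. Lemma \ref{extend}(i) gives $\langle\nu,\rho\rangle=0$. Hence, for every $\eta>0$,
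$$\langle\alpha-\nu,\rho+\eta\sigma\rangle\geq\eta\langle\alpha-\nu,\sigma\rangle>0.$$
For small $\eta$, the witnesses of $\rho$ persist too, so $\rho+\eta\sigma$ is a nonnegative mode. It vanishes at $k$ and is positive at $l\in H_k$. This contradicts Lemma \ref{extend}(i) and proves the claim.

Finally, $e^Tx$ has a minimizer $x^*$ on the closed solution set. Part (i) applies by Lemma \ref{extend}(ii), so $x^*$ has support $S$. For any solution $y$, part (i) and the claim give a solution $z\leq\min\{x^*,y\}$. Minimality forces $z=x^*$, and so $x^*\leq y$. \qed

\vskip 2mm
We now show that each condition is needed. The counterexamples are first built on the boundary of the sign class. A \emph{model} is a system $g_i(x)=b_i$ $(i\in S)$ in which $b_i>0$ and $g_i$ has the form (2.1) with nonnegative coefficients. An \emph{$S$-solution} of a model is a nonnegative vector that satisfies it and vanishes on $T$. Such a vector is positive on $S$, because $g_i(x)\leq0$ when $x_i=0$. It is \emph{nondegenerate} if the Jacobian with respect to the variables in $S$ is nonsingular there. By the implicit function theorem, nondegenerate $S$-solutions persist under small changes of the coefficients and of $b$.

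\begin{lemma}\label{model}
Suppose that a model is satisfied by $e$, has a nondegenerate $S$-solution, and has no $S$-solution in a compact set $K$. Then, for some pair in $\DD(S)$, the vector $e$ is a solution and no sparsest solution lies in $K$.
\end{lemma}

\noindent{\bf Proof.} For $i\in S$, obtain $f_i$ by adding $\eta>0$ to all coefficients $c_{i\alpha}^\pm$ of $g_i$, and reset $b_i=f_i(e)$. For $i\in T$ we have $E_i^-\neq\emptyset$, so we can choose positive coefficients with $f_i(e)=0$, and we put $b_i=0$. For small $\eta$, this pair lies in $\DD(S)$ and has a solution with support $S$. By compactness, no such solution lies in $K$. \qed

\begin{proposition}\label{needA}
If {\rm(A)} fails, then there is a pair in $\DD(S)$ for which $(P_0)$ is feasible and no optimal solution of $(P_1)$ is optimal for $(P_0)$.
\end{proposition}

\noindent{\bf Proof.} Among all $k\in S$ and all paths $i_0\to\cdots\to i_s$ from $T$ to $H_k$ that avoid $k$, choose one with $s\geq0$ minimal. For $1\leq j\leq s$, minimality gives $i_j\in S$ and $i_{j-1}\notin H_{i_j}$, so some $\alpha^j\in E_{i_j}^-$ contains $i_{j-1}$. Let $\nu\in E_k^+$ contain $i_s$. Consider the model
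$$x_k^d+\lambda x^\nu=1+\lambda,\qquad x_{i_j}^d-\lambda x^{\alpha^j}=1-\lambda\quad(1\leq j\leq s),$$
with $x_i^d=1$ in the other rows of $S$. It is satisfied by $e$. At $\lambda=0$, the vector $e^S$ is a nondegenerate $S$-solution, so we can fix $\lambda\in(0,1)$ for which one exists.

Let $z$ be any $S$-solution and $M=\max_iz_i$. If the maximum is attained at an index other than $k$, then that row gives $M^d=1$ or $M^d\leq1-\lambda+\lambda M^d$. Hence $M\leq\max\{1,z_k\}$. If $z_k\leq1$, then $z\leq e$, and row $k$ forces $z^\nu=1$, so $z_{i_s}=1$. The rows along the path then give $z_{i_{s-1}}=\cdots=z_{i_0}=1$, although $i_0\in T$. Therefore $z_k>1$.

The $S$-solutions with $z_k\leq2$ form a compact set. So there is $\gamma>0$ such that all $S$-solutions have $z_k\geq1+\gamma$. Put $w_k=1$ and $w_i=\gamma/n$ for $i\neq k$. Then $K=\{x\geq0:w^Tx\leq w^Te\}$ contains no $S$-solution. For the pair given by Lemma \ref{model}, every solution minimizing $w^Tx$ lies in $K$ and is not sparsest. The change of variables $x_i'=w_ix_i$ preserves $\DD(S)$ and supports, and it turns $w^Tx$ into $e^Tx'$. \qed

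\begin{proposition}\label{needC}
If {\rm(A)} holds and {\rm(C)} fails, then some pair in $\DD(S)$ is not exact.
\end{proposition}

\noindent{\bf Proof.} We construct two nondegenerate solutions with no solution below both.

\vskip 1mm
\emph{Step 1: a suitable mode.} We claim that there is a mode $r$, with support $I$ and witnesses $(\nu^i,\alpha^i)$ for $i\in I$, and there are indices $k,l$ such that
$$r_k>0>r_l\quad\textrm{and}\quad\nu^k\textrm{ contains }l.\eqno(3.2)$$
Start with a mode violating (C). After a change of sign, $r_j<0<r_h$ for some $j\in S$ and $h\in H_j$. Fix its witnesses. If (3.2) holds for no $k,l$, then the witnesses at the positive components are also witnesses for $\max\{r,0\}$. This vector is then a nonnegative mode that vanishes at $j$ and is positive at $h$, and Lemma \ref{extend}(i) supplies a mode satisfying (3.2).

\vskip 1mm
\emph{Step 2: a nonzero determinant.} For $i\in I$, put $\mu^i=\nu^i$ if $\nu^i\neq de_i$, and $\mu^i=\alpha^i$ otherwise. In the first case, $1\leq\mu^i_i\leq d-1$. In the second case, $r_i\langle\mu^i,r\rangle>dr_i^2$, so $\mu^i$ contains some $j$ with $|r_j|>|r_i|$. Set $x_j=1$ for $j\in S\setminus I$. With $\delta_{ij}$ the Kronecker symbol, we claim that the polynomial
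$$D(x)=\det\Big[d\,(x^{\mu^i}-1)\,\delta_{ij}-(x_i^d-1)\,\mu^i_j\Big]_{i,j\in I}$$
is not identically zero.

Let $\omega$ be a primitive complex $d$th root of unity. Go through $I$ in order of nondecreasing $|r_i|$, and assign $x_i\in\{1,\omega\}$ so that $x^{\mu^i}-1$ is a nonzero polynomial in the variables not yet assigned. In the first case this is possible because $\omega^{\mu^i_i}\neq1$. In the second case it is automatic, because $\mu^i$ contains a later index. After the assignment, $x_i^d-1=0$. So the principal minor on $i$ and the later indices becomes $d(x^{\mu^i}-1)$ times the principal minor on the later indices. By backward induction, starting from the empty minor, all these minors are nonzero polynomials. The first of them is $D$.

\vskip 1mm
\emph{Step 3: a model.} The vectors with the same signs and witnesses as $r$ form an open cone in $\R^I$. We may thus assume $\langle\nu^i,r\rangle\neq0$ for all $i\in I$. Let $x_i=\exp r_i$ on $S$ and $x=0$ on $T$. For $i\in I$ put
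$$\beta^i=\begin{cases}\alpha^i&\textrm{if }r_i\langle\nu^i,r\rangle>0,\\ de_i&\textrm{if }r_i\langle\nu^i,r\rangle<0,\end{cases}\qquad \theta_i=\frac{x^{\nu^i}-1}{x^{\beta^i}-1}.$$
In the upper case, the witness inequality gives $\alpha^i\neq0$ and $0<\theta_i<1$. In the lower case, $\theta_i<0$. Hence
$$g_i(z):=z^{\nu^i}-\theta_iz^{\beta^i}=1-\theta_i\quad(i\in I),\qquad z_i^d=1\quad(i\in S\setminus I)$$
is a model, and both $e^S$ and $x$ are $S$-solutions of it.

Since $\langle\beta^k,r\rangle>\max\{0,\langle\nu^k,r\rangle\}$ and $r_l<0$, multiplying $r$ by a large positive number achieves $x_l+2|\theta_k|<1$. By Step 2, a further small change of $r$ in $\R^I$ gives $D(x)\neq0$ and $D(x^{-1})\neq0$, where the inverse is taken componentwise on $S$. By (3.2),
$$g_k(z)\leq x_l+|\theta_k|<1-\theta_k\qquad\textrm{for }0\leq z\leq\min\{x,e^S\}.\eqno(3.3)$$

\vskip 1mm
\emph{Step 4: passing to $\DD(S)$.} Let $L$ be the linear space of tuples $(h_i)_{i\in I}$, where $h_i$ is a real combination of the monomials with exponents in $E_i^+\cup E_i^-$ supported in $S$, and $h_i(x)=h_i(e^S)$. The determinants of $[\partial h_i/\partial z_j]_{i,j\in I}$ at $e^S$ and at $x$ are polynomial functions on $L$. Neither is identically zero. Indeed, the tuple
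$$h_i(z)=(x^{\mu^i}-1)z_i^d-(x_i^d-1)z^{\mu^i}$$
lies in $L$, and for it they equal $D(x)$ and $D(x^{-1})\prod_{i\in I}(-x_i^{d-1}x^{\mu^i})$.

In each $g_i$ with $i\in I$, add a small positive number to all coefficients $c^\pm_{i\alpha}$ with $\alpha$ supported in $S$, and adjust the nonzero number $\theta_i$ so that the tuple stays in $L$. The signs are now strict, so they are preserved in a neighborhood in $L$. In that neighborhood, choose a tuple arbitrarily close at which both determinants are nonzero, and take its values at $e^S$ as right-hand sides. Together with the rows $z_i^d=1$ $(i\in S\setminus I)$, it is a model for which $e^S$ and $x$ are nondegenerate $S$-solutions.

Next make all remaining coefficients small and positive, choose any admissible rows in $T$, and put $b=0$ on $T$. By Sard's theorem, we can move $(b_i)_{i\in S}$ slightly to a regular value of $(f_i)_{i\in S}$ restricted to $\R^S$. We obtain a pair in $\DD(S)$ whose set $\Sigma$ of solutions with support $S$ is closed and discrete, and contains points near $e^S$ and near $x$. If all perturbations are small enough, the strict inequality (3.3) shows that no solution lies below both points. So $\Sigma$ has no least element.

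\vskip 1mm
\emph{Step 5: failure of exactness.} Suppose that all pairs in $\DD(S)$ are exact. By rescaling the variables, for every $w>0$ the function $w^Tz$ has a unique minimizer $z(w)$ among the solutions of the pair just constructed, and $z(w)\in\Sigma$. For weights near a given $w$, these minimizers lie in a bounded, hence finite, subset of $\Sigma$. By uniqueness, $z(w)$ is locally constant, and so it is constant on the connected set $\{w>0\}$. Letting $w\to e_i$ for each $i$ shows that it is the least element of $\Sigma$, a contradiction. \qed

\begin{proposition}\label{needB}
If {\rm(A)} holds and {\rm(B)} fails, then there is a pair in $\DD(S)$ for which $(P_0)$ is feasible and, for all large $p$, no solution minimizing $\sum_ix_i^p$ is sparsest.
\end{proposition}

\noindent{\bf Proof.} Choose $k\in S$ such that $X:=X_k$ supports a nonnegative mode $r$ and $|X|$ is minimal. Put $Y=X\cup\{k\}$. By Lemma \ref{access}(ii), $Y\subseteq R$. The rows in $X$ involve only variables in $Y\cup(S\setminus R)$.

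\vskip 1mm
\emph{Step 1: the rows in $X$.} We construct rows $g_i=g_i^+-g_i^-$ $(i\in X)$ of the form (2.1), with positive coefficients and $b_i:=g_i(e)>0$, such that $J=[\partial_jg_i(e)]_{i,j\in X}$ has negative determinant and nonzero principal minors.

Let $I=\supp r$, with witnesses $(\nu^i,\alpha^i)$. Begin with $g_i=x^{\nu^i}-\theta_ix^{\alpha^i}$ for $i\in I$ and $g_i=x_i^d$ for $i\in X\setminus I$. At $\theta=0$, the diagonal of $J$ is positive. A nonzero off-diagonal entry $J_{ij}$ then requires $j\in X_i$, and hence $|X_j|<|X_i|$ by Lemma \ref{access}(ii). So $J$ is triangular in a suitable order, and $\det J>0$. At $\theta_i=\langle\nu^i,r\rangle/\langle\alpha^i,r\rangle\in(0,1)$, we have $Jr=0$, so $\det J=0$.

The function $\det J$ is affine in each $\theta_i$, hence harmonic, and it is not constant. It therefore has no local minimum, and it is negative at some $\theta\in(0,1)^I$. Fix this $\theta$, and make the remaining coefficients small and positive. Finally, add $\tau x_i^d$ to each row. For all but finitely many small $\tau>0$, all principal minors are nonzero.

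\vskip 1mm
\emph{Step 2: isolation from below.} Fix the variables in $S\setminus R$ at $1$. We claim that $e\in\R^Y$ is isolated among the vectors $z\leq e$ in $\R^Y$ that satisfy the rows in $X$.

Let $\Pi$ and $\Theta$ be the nonnegative $X\times Y$ Jacobian matrices of $g^+$ and $g^-$ at $e$. Row $i$ of $\Pi$ is supported in $X_i\cup\{i\}$. For $j\in Y$, the rows of both matrices indexed by $X_j$ are supported in $X_j\cup\{j\}$. Moreover, $\Theta_{il}>0$ if $l$ is the predecessor of $i$ on an access path.

If the claim fails, a limit of normalized differences $e-z$ gives a nonzero $\rho\geq0$ with $\Pi\rho=\Theta\rho$. If $\rho_i=0$ for some $i\in Y$, then $\rho=0$ on $X_i$, because the principal minors of $J$ are nonzero. In particular, $\rho_k>0$. If $\rho_i=0$ with $i\in X$, it follows that $(\Theta\rho)_i=(\Pi\rho)_i=0$, so $\rho$ vanishes at the predecessor of $i$ on an access path. Repeating this leads to $\rho_k=0$. Hence $\rho>0$. After multiplying the columns by the components of $\rho$, which preserves the sign of $\det J$, we may assume $\Pi e=\Theta e$.

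Let $\Lambda$ be the $X\times Y$ matrix with $\Lambda_{ii}=(\Pi e)_i$ and all other entries zero. Put
$$M_\tau=(1-\tau)\Pi+\tau\Lambda-\Theta\qquad(0\leq\tau\leq1).$$
We show by induction on $|X_j|$, for $j\in Y$, that if $(M_\tau v)_i=0$ for all $i\in X_j$, then $v$ is constant on $X_j\cup\{j\}$. For $i\in X_j$, Lemma \ref{access}(ii) and the induction hypothesis make $v$ constant on $X_i\cup\{i\}$. Thus $(\Pi v)_i=(\Lambda v)_i=(\Theta e)_iv_i$, and
$$\sum_{l\in X_j\cup\{j\}}\Theta_{il}(v_l-v_i)=0\qquad(i\in X_j).$$
A maximum of $v$ on $X_j\cup\{j\}$ therefore propagates backwards along an access path to $j$, and so does a minimum. This completes the induction.

Taking $j=k$ and $v_k=0$, we see that the $X\times X$ part $J_\tau$ of $M_\tau$ is nonsingular for all $\tau\in[0,1]$. The matrix $J_1$ has a nonnegative diagonal and is weakly diagonally dominant, so it has no negative eigenvalue. Thus $\det J_1>0$, and by continuity $\det J_0>0$. This contradicts Step 1 and proves the claim.

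\vskip 1mm
\emph{Step 3: the other rows.} Choose $g_k^+$ and $g_k^-$ as in (2.1), with positive coefficients, and let row $k$ be
$$g_k^+(x)-\lambda g_k^-(x)=g_k^+(e)-\lambda g_k^-(e).$$
Fix an access path to $k$. At each interior vertex $i$, use the row $x_i^d-\lambda x^\alpha=1-\lambda$, where $\alpha\in E_i^-$ contains the predecessor of $i$. By Lemma \ref{access}(i), such an $\alpha$ exists and $i\notin X$. In all other rows of $S\setminus Y$, including those of $S\setminus R$, use $x_i^d=1$. For small $\lambda\geq0$, this is a model satisfied by $e$.

At $\lambda=0$, no variable in $T$ occurs. The Jacobian determinant at $e^S$ is then an affine function of the coefficient of $x_k^d$ in $g_k^+$, and its slope is a nonzero multiple of $\det J$. Choose this coefficient so that the determinant is nonzero. The model then has a nondegenerate $S$-solution for all small $\lambda$.

\vskip 1mm
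\emph{Step 4: no $S$-solution below $e$.} Suppose that there are $S$-solutions $z^\lambda\leq e$ for a sequence of positive $\lambda\to0$. We may assume $z^\lambda\to z$, where $z$ is an $S$-solution for $\lambda=0$. All these vectors equal $1$ on $S\setminus R$. Row $k$ gives $z=1$ on $H_k\cup\{k\}$.

Let $i\in X$ satisfy $z_i=1$. Then $z=1$ on $X_i$. Otherwise, compare $e^S$ with the vector that equals $z$ on $X_i$ and $e^S$ elsewhere. Both satisfy the rows in $X_i$, and these are rows of a pair in $\DD(S)$. Lemma \ref{ratio} would give a nonnegative mode supported in $X_i$, contrary to the minimality of $|X|$. It follows that $g_i^+(z)=g_i^+(e)$, and so $g_i^-(z)=g_i^-(e)$. Hence $z_l=1$ for every arc $l\to i$. Every index in $X$ has a path to $H_k$ inside $X$, so $z=1$ on $Y$.

By Step 2, $z^\lambda=1$ on $Y$ for all small $\lambda$ in the sequence. Row $k$ then gives $g_k^-(z^\lambda)=g_k^-(e)$, so $z^\lambda$ equals $1$ at the predecessor of $k$ on the chosen path. The rows along this path carry the value $1$ back to its first vertex. That vertex lies in $T$, a contradiction.

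For a fixed small $\lambda>0$, the closed set of $S$-solutions therefore misses $[0,1]^n$, and hence misses $K=[0,1+\gamma]^n$ for some $\gamma>0$. Take the pair given by Lemma \ref{model}. Since $e$ is a solution, every solution minimizing $\sum_ix_i^p$ has all components at most $n^{1/p}$. For large $p$, it lies in $K$ and is not sparsest. \qed

\section{Exact Relaxation}

The preceding results combine into the main theorem.

\begin{theorem}\label{main}
Let $\Q$ be a partially $Z$ sign class and let $S$ be a closed set. The following statements are equivalent.

(i) Conditions {\rm(A)} and {\rm(C)} hold.

(ii) For every $(\A,b)\in\DD(S)$ such that $(P_0)$ is feasible, $(TCP)$ has a least solution, and its support is $S$.

(iii) For every $(\A,b)\in\DD(S)$ such that $(P_0)$ is feasible, $(P_1)$ has a unique optimal solution, and it is optimal for $(P_0)$.
\end{theorem}

\noindent{\bf Proof.} Proposition \ref{suff}(ii) shows that (i) implies (ii). By Proposition \ref{support}, the two problems have the same constraint set. A least element of this set is sparsest and is the only minimizer of $e^Tx$, so (ii) implies (iii). Propositions \ref{needA} and \ref{needC} show that (iii) implies (i). \qed

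\vskip 2mm
For a $Z$-tensor, all sets $H_k$ and $W_k$ are empty, so Theorem \ref{main} contains \cite[Theorem 3]{LQX2017}. To apply it to a given pair $(\A,b)$, take $S=\cl(\supp b)$ and let $\Delta$ be any set of indices with positive diagonal entries.

For recovering a sparsest solution, uniqueness is not essential. For $0<p<\infty$, let $(P_p)$ denote $(P_1)$ with the objective $\sum_ix_i^p$.

\begin{theorem}\label{mainp}
Let $\Q$ be a partially $Z$ sign class and let $S$ be a closed set. The following statements are equivalent.

(i) Conditions {\rm(A)} and {\rm(B)} hold.

(ii) For every pair in $\DD(S)$ and every solution $x$, there is a solution $z\leq x$ with support $S$.

(iii) For every pair in $\DD(S)$ and every $p>0$, all optimal solutions of $(P_p)$ are optimal for $(P_0)$.
\end{theorem}

\noindent{\bf Proof.} Proposition \ref{suff}(i) shows that (i) implies (ii). The objective of $(P_p)$ is strictly increasing in each variable, so under (ii) its minimizers have support $S$. This gives (iii). Since $(P_p)$ attains its minimum whenever it is feasible, Propositions \ref{needA} and \ref{needB} show that (iii) implies (i). \qed

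\vskip 2mm
The definition of a $Z$-tensor leaves the diagonal free. In this setting, modes can be eliminated from the conditions.

\begin{corollary}\label{free}
Let $\Q$ be partially $Z$ with $\Delta=\emptyset$, and let $S$ be closed.

(i) The statements of Theorem \ref{main} hold if and only if, for every $k\in S$, the set $W_k$ lies in $S$ and contains no mixed index.

(ii) The statements of Theorem \ref{mainp} hold if and only if, for every $k\in S$, the set $W_k$ lies in $S$ and $W_k\cap R$ contains no mixed index.

\noindent Both conditions can be checked with at most $n+1$ graph searches.
\end{corollary}

\noindent{\bf Proof.} Assume (A). If $j\in S$ is mixed, then some $\nu\in E_j^+$ has $\nu_j<d$. Since $de_j\in E_j^-$, the vector $e_j$ is a mode. Necessity follows from Lemma \ref{extend}(ii) in case (i), and from (B) in case (ii).

Conversely, if $i$ is not mixed, then $E_i^+=\{de_i\}$. So a vector $r$ with $r_i>0$ can be sustained at $i$ only if $r_l>r_i$ for some arc $l\to i$. The largest component of a nonnegative mode is therefore at a mixed index, which proves (ii). If (C) fails, there are a mode $r$, an index $k\in S$ and $l\in H_k$ with $r_k<0<r_l$. By (2.2), an index maximizing $r$ over $W_k$ must be mixed. This proves (i). Finally, $R$ and each $W_k$ are found by one search each. \qed

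\begin{corollary}\label{uniform}
Let $\Q$ be any sign class. All pairs $(\A,b)$ with $\A\in\Q$ and $b\geq0$ are exact if and only if $\Q$ is partially $Z$ and {\rm(A)} and {\rm(C)} hold for every closed set $S$. If $\Delta=\emptyset$, this happens if and only if $\Q$ is partially $Z$ and, for every $k\in[n]$,
$$W_k\subseteq\cl(\{k\})\quad\textrm{and}\quad W_k\textrm{ contains no mixed index}.$$
\end{corollary}

\noindent{\bf Proof.} The first assertion follows from Proposition \ref{needZ} and Theorem \ref{main}. If $\Delta=\emptyset$, then $V=[n]$, so the sets $H_k$ and $W_k$ do not depend on $S$. The smallest closed set containing $k$ is $\cl(\{k\})$. Now apply Corollary \ref{free}(i). \qed

\vskip 2mm
For $m=2$, partially $Z$ classes consist of $Z$-matrices. The additional patterns thus occur only for $m\geq3$.

\begin{example}
Let $d\geq2$ and $\Delta=\emptyset$, and consider the sign class of
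$$f(x)=\big(x_1^d+x_1^{d-1}x_2-x_3^d,\ \ x_2^d-x_1^d,\ \ x_3^d-x_1x_3^{d-1}\big).$$
Only the index $1$ is mixed, and $W_1=\{2\}\subseteq\cl(\{1\})=\{1,2\}$. By Corollary \ref{uniform}, every tensor in this class is exact for every $b\geq0$. For the displayed map and $b=(2,0,0)^T$, the solutions are $(1,1,0)^T$ and $2^{1/d}e$. The feasible set $\{x\geq0:f(x)\geq b\}$ contains $(t,2t^{1-d},0)^T$ for $0<t\leq1$, but it contains no point with $x_1=0$. So it has no least element, and the theory of $Z$-functions does not apply.
\end{example}

A positive diagonal admits further patterns. For instance, let $f_i=x_i^d+x_ix_{i+1}^{d-1}$ with indices modulo $n\geq2$, $d\geq3$ and $\Delta=S=[n]$. Every index is mixed, and a mode must alternate in sign around the cycle. So (C) holds for odd $n$, while the mode $r_i=(-1)^i$ violates it for even $n$. The next theorem shows that no polynomial time test covers all positive diagonal patterns unless ${\rm P}={\rm NP}$.

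\begin{theorem}
Fix $m\geq3$. Given a partially $Z$ sign class and a closed set $S$, deciding whether all pairs in $\DD(S)$ are exact is coNP-complete. This holds even for $\Delta=S=[n]$.
\end{theorem}

\noindent{\bf Proof.} We use Theorem \ref{main}. Condition (A) can be checked in polynomial time. A violation of (C) is certified by the signs and the witnesses of a mode, since the existence of a vector with these signs and witnesses is a linear feasibility problem. So the problem is in coNP.

The following problem is NP-complete \cite{FHW1980}: given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may delete loops, arcs entering $s_1$ or $s_2$, and arcs leaving $t_1$ or $t_2$. Take one index for each vertex, and an additional index $0$ with $f_0=x_0^d$. Put
$$f_v=x_v^d-\sum_{u\to v}x_u^d+\begin{cases}
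x_vx_{t_2}^{d-1}&\textrm{if }v=s_1,\\
x_vx_{t_1}^{d-1}&\textrm{if }v=s_2,\\
x_vx_0^{d-1}&\textrm{if }v\in\{t_1,t_2\},\\
0&\textrm{otherwise}.\end{cases}$$
Let $\Delta$ and $S$ consist of all indices. Then (A) holds trivially.

Let $r$ be a mode. Necessarily $r_0=0$. If $r_v\neq0$ and $v\notin\{s_1,s_2\}$, then a witness at $v$ gives an arc $u\to v$ of the given graph with $r_ur_v>0$. Moreover, $|r_u|>|r_v|$ unless $v\in\{t_1,t_2\}$. Tracing such arcs backwards gives a path from $s_1$ or $s_2$ to $v$ on which $r$ has constant sign. By symmetry, we may therefore assume $r_{s_1}>0$. The witness at $s_1$ forces $r_{t_2}<0$, so the path traced from $t_2$ starts at $s_2$. The witness at $s_2$ then forces $r_{t_1}>0$, so the path traced from $t_1$ starts at $s_1$. These paths are disjoint because their signs differ.

Conversely, given disjoint paths, let $r$ be positive on the first, negative on the second and zero elsewhere. Let $|r_{t_1}|=|r_{t_2}|=3/2$. On the other vertices of each path, let $|r_v|$ start at $1$ and decrease strictly while staying above $3/4$. Then $r$ is sustained at the interior vertices. It is sustained at $t_1$ and $t_2$ because $3d/4\geq3/2$, and at $s_1$ and $s_2$ because $3(d-1)/2>1$. As $r_{s_1}r_{t_2}<0$, condition (C) fails. Thus (C) fails if and only if the paths exist. \qed

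\vskip 2mm
By Proposition \ref{needA}, condition (A) is already necessary in Theorem \ref{mainp} for $p=1$. The last example shows that (B) is not.

\begin{example}\label{onlyone}
Let $\Delta=\emptyset$ and $S=\{1,2,3\}$, and consider the sign class of
$$f(x)=\big(x_1^2+x_1x_2-x_4^2,\ \ x_2^2+x_2x_3-x_1^2,\ \ x_3^2,\ \ x_4^2\big).$$
Condition (A) holds. Condition (B) fails because the mixed index $2$ lies in $W_1\cap R$. Take any pair in $\DD(S)$, so that $b_1>0$, and any solution $x$ with $x_4>0$. Row 2 holds along the curve $z(t)=(\sqrt{h(t)},t,x_3,0)^T$, where $h(t)=at^2+ct-\beta$ for some $a\in\R$, $c>0$ and $\beta\geq0$, and $h(x_2)=x_1^2>0$. On this curve, $f_1$ exceeds $b_1$ at $t=x_2$ and vanishes at the zeros of $h$.

If $a\geq0$, then $h$ is increasing for $t\geq0$, and the intermediate value theorem gives a solution $z(t)\leq x$. If $a<0$, it gives solutions $z(t)$ with $t$ on both sides of $x_2$. Since $t+\sqrt{h(t)}$ is then concave, one of them has $z_1+z_2\leq x_1+x_2$. In both cases, $x$ is not optimal for $(P_1)$. Hence every optimal solution of $(P_1)$ is sparsest.
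\end{example}

\section{Conclusions}

We have determined how far the exact relaxation theorem of Luo, Qi and Xiu extends under hypotheses on the signs of the off-diagonal coefficients and the positivity of diagonal entries. Conditions (A) and (C) characterize its conclusion, and conditions (A) and (B) characterize recovery by all $\ell_p$ relaxations. In both cases the sparsest solutions have support $\cl(\supp b)$. For a free diagonal, the conditions are checked by graph search.

The necessity statements concern whole sign classes. An individual tensor outside these classes may still be exact because of the magnitudes of its entries, and we have not characterized classes that prescribe zero or negative diagonal entries. Example \ref{onlyone} leaves a further question: which patterns make every optimal solution of $(P_1)$ sparsest, when neither uniqueness nor other values of $p$ are required? For this property, (A) is necessary, and (A) together with (B) is sufficient.

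\end{document}
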